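# A Short Proof of the Integral Policy Iteration Theorems in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral policy iteration (IPI) solves reinforcement learning problems governed by an ordinary differential equation. The main result of Lee and Sutton (2017) states that on-policy IPI and four off-policy variants preserve admissibility, improve monotonically, and converge to the optimal value function in two specified senses. We give a short proof that uses only calculus, a choice of representatives, and Dini's theorem. The contracting metric is constructed directly, without any fixed point theorem, and the four off-policy methods are reduced to the on-policy method in one argument. The on-policy theorems are proved at full strength. The off-policy theorem is false as printed, with a single fixed time difference, and we give counterexamples for all four methods. We prove it under an extra condition that is also necessary, so the proof covers every run for which the printed conclusion is true.

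*Key words:* policy iteration, reinforcement learning, continuous time and space, off-policy evaluation, contraction

## 1 Introduction

Policy iteration (PI), which goes back to Howard (1960), repeatedly computes the value of a policy and then replaces the policy by a greedy one. With finitely many states and actions, monotone improvement forces it to stop at an optimum. In continuous time and space (CTS), three further points need proof: that the returns stay finite, that the evaluation equation identifies the intended functions, and that the infinite sequence of values converges.

### 1.1 PI and Its Analysis in CTS

Early PI schemes in CTS evaluate a policy through a differential equation (Leake and Liu, 1967). Vrabie and Lewis (2009) replaced it by an integral equation over a time window. Off-policy versions were later justified by showing them equivalent to an existing iteration (Luo, Wu, Huang, and Liu, 2014; Lee, Park, and Choi, 2015). For diffusions, Jia and Zhou (2023) characterized value and advantage functions from off-policy data by a martingale condition, which constrains windows of every length.

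The closest work is the preprint of Lee and Sutton (2017), hereafter LS, which needs no stabilizing initial policy. Its Theorems 3 and 5 treat on-policy IPI, and its Theorem 7 extends them to four off-policy methods. For convergence, LS show that every power of the PI operator has exactly one fixed point, obtain a metric from the converse contraction principle of Bessaga (1959), and apply Banach's theorem. Jachymski (2000) gave a short proof of Bessaga's result, but we know of no shorter route to the LS theorems themselves. All our references to LS, including the correction, concern the preprint rather than the later journal article (Lee and Sutton, 2021).

### 1.2 Contributions and Organization

1. We prove LS Theorems 3 and 5 under their original hypotheses (Sections 2 and 3). Because PI strictly increases every non-optimal value function, counting steps along orbits gives the metric. This replaces the analysis of powers of the operator and the theorems of Bessaga and Banach.

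2. We write the four off-policy methods as one equation and show that each of its steps is an on-policy step (Section 4). This replaces the separate case analyses and the concatenation of behavior policies in Appendices B and C of LS.

3. The off-policy argument needs a hypothesis absent from LS. We show that their conclusion implies this hypothesis (Section 4) and can fail without it (Section 5).

Several ingredients are borrowed. The proofs of Lemma 1 and of (C2) below are condensed from LS. Identity (3) is the usual verification identity, the continuous-time form of the performance difference formula (Kakade and Langford, 2002). Choosing base points in orbit classes goes back to Bessaga (1959), and the metric of the form $\varphi(v)+\varphi(\tilde v)$ is used by Jachymski (2000). Condition (W1) is a deterministic analogue of the martingale condition of Jia and Zhou (2023).

**Notations and Terminologies.** Gradients are row vectors, and $v\preceq\tilde v$ means $v(x)\le\tilde v(x)$ for all $x$. For a function $g(x,u)$ and a policy $\pi$, we write $g^\pi(x)\doteq g(x,\pi(x))$. The initial time is $0$, and the time difference $\Delta t>0$ is fixed. *Dini's theorem* states that a monotone sequence of continuous real functions on a compact set converges uniformly if it converges pointwise to a continuous function.

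## 2 Preliminaries

The setting is that of LS. The state space is $\mathcal X=\mathbb R^n$, the action space $\mathcal U\subseteq\mathbb R^m$ is an $m$-dimensional manifold, possibly with boundary, and

$$\dot X_\tau=f(X_\tau,U_\tau),\qquad X_0=x, \tag{1}$$

with $f$ continuous. State trajectories are locally absolutely continuous, and action trajectories are right continuous. A (stationary) *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$ for which (1) with $U_\tau=\pi(X_\tau)$ has a unique solution on $[0,\infty)$ from every $x$.

### 2.1 RL Problem in Continuous Time and Space

The reward $R(x,u)$ is continuous and bounded above, and $\gamma\in(0,1]$. As in LS, each policy has an extended-real value function

$$v_\pi(x)\doteq\int_0^\infty\gamma^\tau R^\pi(X_\tau)\,d\tau .$$

The policy is *admissible* if $v_\pi$ is finite everywhere, and $\mathcal V_a$ is the set of value functions of admissible policies. Along the trajectory of $\pi$ from $x$, put

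$$l_\pi(x,k;v)\doteq\gamma^{k\Delta t}v(X_{k\Delta t}).$$

We keep the standing hypotheses of LS throughout.

- **(S1)** Every member of $\mathcal V_a$ is $C^1$.
- **(S2)** Some $v_*\in\mathcal V_a$ satisfies $v_\pi\preceq v_*$ for all policies $\pi$.
- **(S3)** $v_*$ is bounded above, and $\limsup_k l_\pi(x,k;v_*)\le0$ for all $x$ and all admissible $\pi$. (This is automatic if $\gamma<1$.)

### 2.2 Bellman Equation and Advantage

For any $C^1$ function $v$, define

$$A_v(x,u)\doteq R(x,u)+\nabla v(x)f(x,u)+\ln\gamma\cdot v(x).$$

For $\beta>0$ and any trajectory of (1), the chain rule gives

$$\beta^s v(X_s)-v(x)=\int_0^s\beta^\tau\,(\nabla v\,f+\ln\beta\cdot v)(X_\tau,U_\tau)\,d\tau. \tag{2}$$

Taking $\beta=\gamma$ along the trajectory of a policy $\pi$, we get

$$\int_0^s\gamma^\tau R^\pi(X_\tau)\,d\tau+\gamma^s v(X_s)-v(x)=\int_0^s\gamma^\tau A_v^\pi(X_\tau)\,d\tau. \tag{3}$$

If $\pi$ is admissible and $v=v_\pi$, splitting the return at time $s$ shows that the left side is zero for all $s$. Differentiating at $s=0$ gives

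$$A_{v_\pi}(x,\pi(x))=0\qquad\text{for all }x. \tag{4}$$

### 2.3 Optimality and Policy Improvement

Call a policy $\pi'$ *greedy for* $v$ if $\pi'(x)$ maximizes $A_v(x,\cdot)$ for every $x$. This is the same as maximizing the Hamiltonian $R+\nabla v\,f$. The Hamilton–Jacobi–Bellman equation (HJBE) is $\max_u A_v(x,u)=0$ for all $x$.

**Assumption 1.** Every $v\in\mathcal V_a$ has a greedy policy.

**Assumption 2.** Exactly one member of $\mathcal V_a$ solves the HJBE.

**Lemma 1.** *Let $v\in\mathcal V_a$, and let $\pi'$ be greedy for $v$. Then $\pi'$ is admissible and $v\preceq v_{\pi'}\preceq v_*$. Under Assumptions 1 and 2, $v_{\pi'}=v$ if and only if $v=v_*$.*

**Proof.** Greediness and (4) give $A_v^{\pi'}\ge0$. By (3) for $\pi'$ and by $v\preceq v_*$,

$$v(x)\le\int_0^{k\Delta t}\gamma^\tau R^{\pi'}(X_\tau)\,d\tau+l_{\pi'}(x,k;v_*).$$

The last term is at most $\max\{0,\sup v_*\}$, so $v_{\pi'}(x)>-\infty$. Since also $v_{\pi'}\preceq v_*$, the policy $\pi'$ is admissible. Now (S3) applies to $\pi'$, and letting $k\to\infty$ gives $v\preceq v_{\pi'}$.

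If $v_{\pi'}=v$, then (4) for $\pi'$ says that $v$ solves the HJBE. If $v=v_*$, the inequalities just proved force $v_{\pi'}=v$. As $v_*$ has a greedy policy, it therefore solves the HJBE, and Assumption 2 excludes any other solution in $\mathcal V_a$. □

## 3 On-policy Integral Policy Iteration

> **Algorithm 1 (on-policy IPI).** Start from an admissible $\pi_0$. For $i=0,1,2,\dots$:
>
> *Evaluation.* Find $v_i:\mathcal X\to\mathbb R$ such that, along the trajectory of $\pi_i$ from every $x$,
> $$v_i(x)=\int_0^{\Delta t}\gamma^\tau R^{\pi_i}(X_\tau)\,d\tau+\gamma^{\Delta t}v_i(X_{\Delta t}). \tag{5}$$
>
> *Improvement.* Choose a policy $\pi_{i+1}$ that is greedy for $v_i$.

A *run* is any infinite sequence produced by these steps.

**Assumption 3.** Whenever $\pi_i$ is admissible, $\lim_k l_{\pi_i}(x,k;v_i)=0$ for all $x$.

### 3.1 Admissibility and Monotone Improvement

**Theorem 1 (LS Theorem 3).** *Under Assumptions 1 and 3, every run of Algorithm 1 satisfies, for all $i$:*

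- **(P1)** $v_i=v_{\pi_i}$;
- **(P2)** *$\pi_{i+1}$ is admissible and greedy for $v_{\pi_i}$;*
- **(P3)** $v_{\pi_i}\preceq v_{\pi_{i+1}}\preceq v_*$.

**Proof.** Suppose $\pi_i$ is admissible. Applying (5) at $X_0,X_{\Delta t},\dots,X_{(k-1)\Delta t}$ gives

$$v_i(x)=\int_0^{k\Delta t}\gamma^\tau R^{\pi_i}(X_\tau)\,d\tau+l_{\pi_i}(x,k;v_i).$$

Letting $k\to\infty$ gives (P1). Lemma 1 then gives (P2) and (P3), and the induction continues. □

### 3.2 Convergence

A *PI operator for a run* is a map $T:\mathcal V_a\to\mathcal V_a$ such that each $Tv$ is the value function of a policy greedy for $v$, and $Tv_i=v_{i+1}$ for all $i$. This is the operator used by LS.

Under Assumptions 1–3 such a map exists even if greedy policies are not unique. Indeed, if $v_i=v_j$ with $i<j$, then (P3) and Lemma 1 show that the values equal $v_*$ from index $i$ on. Thus the prescription $Tv_i=v_{i+1}$ is consistent, and Assumption 1 extends it to $\mathcal V_a$. By Lemma 1,

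$$v\preceq Tv,\qquad\text{with equality if and only if }v=v_*. \tag{6}$$

Put $\hat v\doteq\sup_i v_i$ and $d_\Omega(v,\tilde v)\doteq\sup_{x\in\Omega}|v(x)-\tilde v(x)|$.

**Theorem 2 (LS Theorem 5).** *Under Assumptions 1–3, let $T$ be any PI operator for a run of Algorithm 1.*

- **(C1)** *For each $\theta\in(0,1)$, there is a complete metric $d$ on $\mathcal V_a$ under which $T$ is a contraction with constant $\theta$ and $d(v_i,v_*)\le\theta^i$.*
- **(C2)** *If $\hat v\in\mathcal V_a$ and $T$ is continuous under $d_\Omega$ for every compact $\Omega\subset\mathcal X$, then $v_i\to v_*$ pointwise and uniformly on compact sets.*

**Proof.** *(C1).* Call two members of $\mathcal V_a$ equivalent if their forward orbits under $T$ meet. Using the axiom of choice, pick a base point in each class, taking $v_0$ in its own class. For $v$ with base point $r$, consider the first meeting

$$T^jv=T^kr,$$

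where $j\ge0$ is minimized first and then $k\ge0$. Define

$$\varphi(v)\doteq\theta^{\,k-j}\quad(v\ne v_*),\qquad \varphi(v_*)\doteq0.$$

For $v\ne v_*$, replacing $v$ by $Tv$ raises $k-j$ by one:

- If $j>0$, the pair $(j,k)$ becomes $(j-1,k)$.
- If $j=0$, it becomes $(0,k+1)$. Indeed, by (6), each of $r,Tr,\dots,T^kr$ is $\preceq v$, whereas $Tv=T^{k+1}r$ is not.

Together with $Tv_*=v_*$, this gives $\varphi(Tv)\le\theta\varphi(v)$ for all $v$. Now set

$$d(v,\tilde v)\doteq\varphi(v)+\varphi(\tilde v)\quad(v\ne\tilde v),\qquad d(v,v)\doteq0.$$

This is a metric because $\varphi$ is nonnegative and vanishes only at $v_*$. For $v\ne\tilde v$,

$$d(Tv,T\tilde v)\le\varphi(Tv)+\varphi(T\tilde v)\le\theta\,d(v,\tilde v).$$

Also $d(v_i,v_*)=\varphi(v_i)\le\theta^i\varphi(v_0)\le\theta^i$. Finally, in a Cauchy sequence that is not eventually constant, every term differs from some later term. Hence $\varphi$ tends to zero along the sequence, which therefore converges to $v_*$.

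*(C2).* The continuous functions $v_i$ increase to $\hat v$, which is continuous by (S1). Dini's theorem gives $d_\Omega(v_i,\hat v)\to0$ for every compact $\Omega$. By continuity of $T$, also $d_\Omega(v_{i+1},T\hat v)\to0$. Thus $T\hat v=\hat v$, and $\hat v=v_*$ by (6). □

**Remark 1.** The proof of (C1) uses only (6) and allows any $\theta$. The bound $\theta^i$ should therefore not be read as a rate for $v_i(x)$.

## 4 Extensions to Off-policy IPI Methods

### 4.1 A Common Form of the Four Methods

The off-policy methods of LS are integral advantage PI (IAPI), Q-PI (IQPI), explorized PI (IEPI), and C-PI (ICPI). Each starts from an admissible $\pi_0$ and uses *behavior trajectories*, that is, solutions of (1) under a possibly time-dependent behavior policy $\mu$.

For IAPI, IQPI, and ICPI, there is one behavior trajectory for each $(x,u)\in\mathcal X\times\mathcal U_0$. It satisfies $U_\tau=\mu(\tau,X_\tau,u)$ and $(X_0,U_0)=(x,u)$. For IAPI and IQPI, $\mathcal U_0=\mathcal U$. For ICPI, $\mathcal U_0$ consists of $m+1$ affinely independent actions. For IEPI, there is one trajectory for each $x$, with $U_\tau=\mu(\tau,X_\tau)$.

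We drop the index $i$. In place of (5), each method requires, along all behavior trajectories and with $s=\Delta t$,

$$v(x)=\int_0^s\beta^\tau Z(X_\tau,U_\tau)\,d\tau+\beta^s v(X_s). \tag{7}$$

Table 1 lists the unknowns, the integrand $Z$, and the function that the next policy maximizes over $u$.

**Table 1.** The off-policy methods. The last column is computed from (8).

| Method | Unknowns | $Z$ | Maximized | $D$ |
|---|---|---|---|---|
| IAPI | $v$, $a$ with $a^\pi=0$ | $R-a+a^\pi$ | $a$ | $a$ |
| IQPI | $q$, with $v\doteq q^\pi/\kappa_1$ | $R-(\kappa_2q-\kappa_3q^\pi)/\kappa_1$ | $q$ | $\kappa_2(q-q^\pi)/\kappa_1$ |
| IEPI | $v$ | $R^\pi-\nabla v\,(f_c-f_c^\pi)$ | $R+\nabla v\,f_c$ | $R-R^\pi+\nabla v\,(f_c-f_c^\pi)$ |
| ICPI | $v$, $c$ | $R^\pi-c^{\mathsf T}(u-\pi)$ | $R+c^{\mathsf T}u$ | $R-R^\pi+c^{\mathsf T}(u-\pi)$ |

The functions $a(x,u)$, $q(x,u)$, and $c(x)$ are continuous. Except in IQPI, $\beta=\gamma$ and $v$ is sought in $C^1$. The remaining conventions are as follows.

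- In IQPI, $\beta>0$, $\kappa_1\kappa_2>0$, and $\kappa_3=\kappa_2-\ln(\beta/\gamma)$. We have divided the equation of LS by $\kappa_1$. As in their Assumption 3b, Assumption 3 here includes that $v_i$ is $C^1$ when $\pi_i$ is admissible.
- In IEPI, $f(x,u)=f_d(x)+f_c(x,u)$.
- In ICPI, $f(x,u)=f_d(x)+F_c(x)u$, the set $\mathcal U$ is convex, and $R=R_0(x)-S(u)$ with $S$ strictly convex. The map $\nabla S^{\mathsf T}$ is a bijection from the interior of $\mathcal U$ to $\mathbb R^m$, with inverse $\sigma$. LS write the update as $\sigma(c)$, which is the unique maximizer of $R+c^{\mathsf T}u$.

The intended values of $a$, $q$, and $c$ are

$$a_\pi\doteq A_{v_\pi},\qquad q_\pi\doteq\kappa_1(v_\pi+a_\pi/\kappa_2),\qquad c_\pi\doteq(\nabla v_\pi F_c)^{\mathsf T}.$$

To treat the methods together, define the estimated advantage $D$ and its error $w$ by

$$D\doteq R-Z+\ln(\gamma/\beta)\,v,\qquad w\doteq A_v-D. \tag{8}$$

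In every row of Table 1, *$D^\pi=0$ and the next policy maximizes $D$*. Moreover, $w=Z+\nabla v\,f+\ln\beta\cdot v$. By (2), equation (7) therefore says exactly that

$$W(s)\doteq\int_0^s\beta^\tau w(X_\tau,U_\tau)\,d\tau=0. \tag{9}$$

For the last two methods, substitution gives

$$w=A_v^\pi\quad\text{(IEPI)},\qquad w=A_v^\pi+(\nabla v\,F_c-c^{\mathsf T})(u-\pi)\quad\text{(ICPI)}. \tag{10}$$

### 4.2 Mathematical Properties of the Off-policy Methods

The equations $W(\Delta t)=0$ do not force $w=0$, as Section 5 shows. Either of the following conditions closes the gap.

**Assumption 4.** At each step for which $\pi_i$ is admissible, one of the following holds.

- **(W1)** Along each behavior trajectory, (7) also holds for some sequence of positive lengths $s\to0$.
- **(W2)** The behavior policy is $\mu(\tau,x,u)=u$ or, in IEPI, is stationary. In addition, $\beta^{k\Delta t}w(X_{k\Delta t},U_{k\Delta t})\to0$ along each behavior trajectory.

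Condition (W1) allows any behavior policy and uses only initial segments of the same data. It is automatic if the Bellman equations of LS are imposed for every $\Delta t>0$. Condition (W2) keeps a single $\Delta t$, and its limit is automatic if $\beta<1$ and each behavior trajectory is bounded.

**Theorem 3 (LS Theorem 7, corrected).** *For a run of IAPI, IQPI, IEPI, or ICPI under Assumptions 1 and 3, the following are equivalent.*

1. *Assumption 4 holds.*
2. *For all $i$, (P1)–(P3) hold, together with $a_i=a_{\pi_i}$ (IAPI), $q_i=q_{\pi_i}$ (IQPI), or $c_i=c_{\pi_i}$ (ICPI).*

*In that case $\{(v_i,\pi_i)\}$ is a run of Algorithm 1. Hence (C1) and (C2) also hold under Assumption 2.*

**Proof.** Assume (1), and consider a step whose policy $\pi$ is admissible. Along any behavior trajectory, right continuity shows that the right derivative of $W$ at $0$ is $w(X_0,U_0)$.

Under (W1), the zeros of $W$ accumulate at $0$, so this derivative vanishes. Under (W2), each tail of a behavior trajectory is again a behavior trajectory, so $W(s+\Delta t)=W(s)$ for all $s\ge0$. Then $W'(0)=W'(k\Delta t)\to0$. In either case, $w(X_0,U_0)=0$.

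It follows that $w\equiv0$. In IAPI and IQPI, every pair $(x,u)$ is an initial pair. In IEPI, $w$ does not depend on $u$, by (10). In ICPI, $w(x,\cdot)$ is affine and vanishes at $m+1$ affinely independent points; in particular its slope vanishes, so $c^{\mathsf T}=\nabla v\,F_c$.

Thus $D=A_v$. The next policy is therefore greedy for $v$, and $A_v^\pi=D^\pi=0$ turns (3) into (5). The step is thus a step of Algorithm 1. By the proof of Theorem 1, $v=v_\pi$ and the next policy is admissible. By induction, the whole run is a run of Algorithm 1, and Theorems 1 and 2 apply. The identities for $a$, $q$, and $c$ follow from $v=v_\pi$ and, respectively, $a=D$, $q=\kappa_1(v+D/\kappa_2)$, and $c^{\mathsf T}=\nabla v\,F_c$.

Conversely, assume (2). Then $w\equiv0$ at each step, by Table 1 for IAPI and IQPI, and by (4) and (10) for IEPI and ICPI. So (9) holds for every $s$, which gives (W1). □

## 5 Counterexamples for a Single Time Difference

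The examples below meet all the hypotheses of LS Theorem 7 and violate its conclusion. In both, $n=m=1$, $R=-u^2$, and $\Delta t$ is the period of the sine function. The initial policy $\pi_0=0$ is already optimal, with $v_*=0$, so (S2) and (S3) hold.

**Example 1 (IAPI, IQPI, and ICPI).** Let $\mathcal U=\mathbb R$, $f\equiv1$, $\gamma=\beta=1$, and $\mu(\tau,x,u)=u$. Then $v_\pi(x)=-\int_x^\infty\pi(y)^2\,dy$, which is $C^1$ whenever it is finite. In that case $A_{v_\pi}=\pi(x)^2-u^2$. The zero policy is thus always greedy, and only $0$ solves the HJBE in $\mathcal V_a$. Hence (S1) and Assumptions 1 and 2 hold.

Consider the following sequence.

| $i$ | $\pi_i(x)$ | $v_i(x)$ | $D_i(x,u)$ | $c_i(x)$ | $w_i(x,u)$ |
|---|---|---|---|---|---|
| even | $0$ | $0$ | $2u\sin x-u^2$ | $2\sin x$ | $-2u\sin x$ |
| odd | $\sin x$ | $\int_0^x\sin^2y\,dy$ | $\sin^2x-u^2$ | $0$ | $0$ |

Take $a_i=D_i$ for IAPI, $q_i=v_i+D_i$ with $\kappa_1=\kappa_2=1$ for IQPI, and the listed $c_i$ for ICPI. Since $X_\tau=x+\tau$, equation (9) holds at $s=\Delta t$. Also $D_i^{\pi_i}=0$, and $\pi_{i+1}$ maximizes $D_i$. The sequence is therefore a run of each of the three methods.

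For odd $i$, we have $v_{\pi_i}\equiv-\infty$. Assumption 3 is thus vacuous for odd $i$ and trivial for even $i$. Admissibility and monotone improvement both fail, and the run cycles forever.

**Example 2 (IEPI).** Let $\mathcal U=[0,1]$, $f=1+u$, $\gamma=e^{-2}$, and $\mu\equiv1$. By separation of variables, every continuous $\pi:\mathbb R\to\mathcal U$ is a policy. With $\rho(x)\doteq\int_0^x(1+\pi(y))^{-1}dy$, its value is

$$v_\pi(x)=-e^{2\rho(x)}\int_x^\infty e^{-2\rho(y)}\pi(y)^2\rho'(y)\,dy,$$

which is bounded and $C^1$. Clipping $v_\pi'/2$ to $[0,1]$ gives a greedy policy.

The function $0$ solves the HJBE. Any solution $v\in\mathcal V_a$ satisfies $v'-2v=A_v(\cdot,0)\le0$, so $e^{-2x}v(x)$ is nonincreasing with limit $0$ at $+\infty$. This gives $v\succeq0$, and hence $v=0$. So (S1) and Assumptions 1 and 2 hold.

Now take $v_0(x)=e^x\sin x$. By (10), $w_0(x)=e^x(\cos x-\sin x)$. Along the behavior trajectory $X_\tau=x+2\tau$,

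$$\gamma^\tau w_0(X_\tau)=e^x\big(\cos(x+2\tau)-\sin(x+2\tau)\big),$$

whose integral over $[0,\Delta t]$ is zero. Thus $v_0$ solves the evaluation equation. Moreover, $|l_{\pi_0}(x,k;v_0)|\le e^{x-k\Delta t}\to0$. Taking $\pi_1$ to be the clipping of $v_0'/2$, and continuing with $v_i=v_{\pi_i}$ for $i\ge1$, gives a run that satisfies Assumption 3. Yet $v_0\ne v_{\pi_0}=0$, so (P1) fails.

**Remark 2.** The faulty step in LS is Claim C.1, which infers that an integrand vanishes from the vanishing of its integrals over windows of one length. Its proof differentiates an integral with respect to the starting time without accounting for the dependence of the trajectory on that time.

## 6 Conclusions

The IPI theorems rest on three facts. The chain rule gives policy improvement, strict improvement gives a step count and hence a contracting metric, and every off-policy Bellman equation is an integral of the single error $A_v-D$. These facts prove the on-policy theorems of Lee and Sutton as stated. They also prove the off-policy theorem for exactly those runs on which its conclusion holds.

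## References

Bessaga, C. On the converse of the Banach "fixed-point principle". *Colloq. Math.*, 7:41–43, 1959.

Howard, R. A. *Dynamic Programming and Markov Processes*. MIT Press and Wiley, 1960.

Jachymski, J. A short proof of the converse to the contraction principle and some related results. *Topol. Methods Nonlinear Anal.*, 15(1):179–186, 2000.

Jia, Y. and Zhou, X. Y. q-Learning in continuous time. *J. Mach. Learn. Res.*, 24, 2023. arXiv:2207.00713.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *Proc. ICML*, pages 267–274, 2002.

Leake, R. J. and Liu, R.-W. Construction of suboptimal control sequences. *SIAM J. Control*, 5(1):54–63, 1967.

Lee, J. Y., Park, J. B., and Choi, Y. H. Integral reinforcement learning for continuous-time input-affine nonlinear systems with simultaneous invariant explorations. *IEEE Trans. Neural Netw. Learn. Syst.*, 26(5):916–932, 2015.

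Lee, J. Y. and Sutton, R. S. Integral policy iterations for reinforcement learning problems in continuous time and space. Preprint, arXiv:1705.03520, 2017.

Lee, J. and Sutton, R. S. Policy iterations for reinforcement learning problems in continuous time and space — Fundamental theory and methods. *Automatica*, 126:109421, 2021.

Luo, B., Wu, H.-N., Huang, T., and Liu, D. Data-based approximate policy iteration for affine nonlinear continuous-time optimal control design. *Automatica*, 50(12):3281–3290, 2014.

Vrabie, D. and Lewis, F. L. Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks*, 22(3):237–246, 2009.
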